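\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2cm]{geometry}

\newcommand{\E}{{\rm E}}
\newcommand{\pr}{{\rm pr}}
\newcommand{\sD}{\hat{\sigma}^2}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{A chi-squared identity and the conditional error of Dicker's estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a linear regression with standard normal covariates, whose number grows in proportion to the sample size. Azriel showed that Dicker's estimate of the residual variance is accurate conditionally on the covariates, outside a set of designs of vanishing probability. His argument takes as input a variance formula that rests on moments of the Wishart distribution. This note gives a short, self-contained proof. When the noise is regarded as one more covariate, Parseval's identity writes the estimate as essentially the square of a sample mean plus a chi-squared fluctuation. The theorem then follows from the fourth moment of the chi-squared distribution and Markov's inequality. The parameters need not be bounded.
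\end{abstract}

\section{Introduction}

In a correctly specified regression model the covariates are ancillary, so the conditionality principle asks that they be treated as fixed \citep{Cox}. \citet{Azriel} examined this advice for the estimation of the residual variance $\sigma^2$ from $n$ observations on $p \ge n$ covariates. With a fixed design and unrestricted coefficients, he found that consistent estimation is impossible. His main theorem states that, when the design is drawn from the standard normal distribution, the estimate of \citet{Dicker} nevertheless has a small conditional error for most designs. The subject of this note is the proof of that theorem.

The substance of the theorem is that the unconditional mean squared error is of order $1/n$. Azriel takes this fact from \citet{Dicker}, who computes the variance of his estimate from formulas for Wishart moments. Several other analyses give errors of the same order for related statistics. \citet{Verzelen} combine concentration inequalities for Gaussian chaos with bounds on the spectrum of the design, and \citet{Bellec} develops moment inequalities that cover general penalized estimators. The most elementary approach known to us is that of \citet{Kong} and \citet{Livne}, who work with a $U$-statistic analogue of the estimate. To obtain the theorem in that way, one expands the variance of a sum over pairs of observations, bounds its terms through a $p \times p$ matrix of mixed fourth moments, and then controls separately the diagonal terms that the $U$-statistic leaves out.

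Here these calculations are replaced by one exact identity, which involves only three scalar random variables. It combines two known devices. The first is to append the noise to the design as an extra column, as is done in the analysis of the lasso by \citet{Stojnic} and \citet{Thrampoulidis}. The second is the opening step of Bartlett's decomposition; see \citet[Section 3.2]{Muirhead}. We have not seen the resulting identity elsewhere. The passage from the unconditional to the conditional error by Markov's inequality is Azriel's, and is used here in a shortened form.

\section{Preliminaries}

The model is
\begin{equation}\label{eq:model}
Y = X\beta + \sigma e,
\end{equation}
where $\beta \in \mathbb{R}^p$, $\sigma>0$, and all entries of the $n \times p$ matrix $X$ and of the vector $e \in \mathbb{R}^n$ are independent $N(0,1)$ variables. Put $\mu = X\beta$ and $\tau^2 = \|\beta\|^2+\sigma^2$. Dicker's estimate is
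\begin{equation}\label{eq:Dicker}
\sD = \frac{(n+p+1)\|Y\|^2 - \|X^T Y\|^2}{n(n+1)}.
\end{equation}
The symbols $\pr_X$ and $\E_X$ refer to integration over $e$ with $X$ held fixed, while $\pr$ and $\E$ are unconditional. The Euclidean norm is $\|\cdot\|$, and $|U|_q = (\E|U|^q)^{1/q}$ for a real random variable $U$.

A $\chi^2_k$ variable has mean $k$, variance $2k$ and fourth central moment $12k(k+4) \le 60k^2$. In particular,
\begin{equation}\label{eq:chi}
|\chi^2_k - k|_4 \le 3\sqrt{k}.
\end{equation}
No other moment formula is used.

\section{A chi-squared identity}

Model \eqref{eq:model} is a noiseless regression on the $p+1$ columns of the matrix $(X,e)$. After a rotation of these columns, $Y$ is one of them and is independent of the rest. This gives the following representation.

\begin{lemma}\label{lem}
Suppose that $\tau=1$, and let $S=\|Y\|^2$ and $M=e^TY$. Then, almost surely,
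\begin{equation}\label{eq:identity}
n(n+1)\,\sD = M^2 + S\,(n+p+1-K),
\end{equation}
where $S \sim \chi^2_n$ and $K \sim \chi^2_{n+p}$.
\end{lemma}

The identity shows why the estimate works. The unobserved quantity $M/n$ is a sample mean with expectation $\sigma$, so the first term is close to $n^2\sigma^2$, whereas the second is only of order $n\sqrt{n+p}$. The Cauchy--Schwarz inequality makes this precise, without any information on how $M$, $S$ and $K$ depend on one another.

\begin{corollary}\label{cor}
Under model \eqref{eq:model}, for all $n$, $p$, $\beta$ and $\sigma$,
\[
\E\{(\sD-\sigma^2)^2\} \le 1024\,\tau^4\,\frac{n+p}{n^2}.
\]
\end{corollary}

\section{The conditional error}

The next result is Theorem 4.1 of \citet{Azriel}, in the numbering of the arXiv version. The original statement has an unspecified constant $C$ on the right of \eqref{eq:thm} and assumes that $\sigma^2$ and $\|\beta\|^2$ are bounded. Here $C=1$, and the parameters may vary with $n$ in any way.

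\begin{theorem}\label{thm}
Under model \eqref{eq:model}, let $p/n \to c \in [1,\infty)$ as $n \to \infty$. There are sets $A_n$ with $\pr(X \in A_n) \to 1$ such that, for every $X \in A_n$ and every $\xi>0$,
\begin{equation}\label{eq:thm}
\pr_X\left(|\sD-\sigma^2| \ge \xi\right) \le \frac{g(c,n,\mu,\sigma^2)}{\xi^2\sqrt{n}},
\end{equation}
where
\[
g(c,n,\mu,\sigma^2) = 1+2(c+1)\left\{\left(\frac{1}{n}\|\mu\|^2\right)^2+\sigma^4\right\}+\frac{4\sigma^2}{n}\|\mu\|^2+2\sigma^4.
\]
\end{theorem}

Azriel's application is to decide between two values $\sigma_0^2<\sigma_1^2$ by comparing $\sD$ with their midpoint. A wrong decision forces $|\sD-\sigma^2| \ge (\sigma_1^2-\sigma_0^2)/2$. For $X \in A_n$, its conditional probability is therefore at most $4g(c,n,\mu,\sigma^2)/\{(\sigma_1^2-\sigma_0^2)^2\sqrt{n}\}$.

\section{Discussion}

The contribution of this note is the argument. The order of the bound in Corollary \ref{cor} is due to \citet{Dicker}, whose longer calculation also gives the sharp constant; the theorem does not need that constant. Normality, which is a hypothesis of the theorem, is essential to Lemma \ref{lem}. For other designs the $U$-statistic approach remains the appropriate tool.

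As in the original proof, the sets $A_n$ depend on the true parameters. The theorem says that each parameter value is handled well by most designs, and not that some design handles all parameter values. It is thus compatible with the impossibility result for a fixed design.

\section{Proofs}

\subsection*{Proof of Lemma \ref{lem}}

The $n \times (p+1)$ matrix $G=(X,e)$ has independent standard normal entries. Extend the unit vector $\theta_0=(\beta^T,\sigma)^T$ to an orthonormal basis $\theta_0,\ldots,\theta_p$ of $\mathbb{R}^{p+1}$. The vectors $z_j=G\theta_j$ are then independent $N(0,I_n)$, and $z_0=Y$. In particular, $S \sim \chi^2_n$ and $Y \ne 0$ almost surely. Parseval's identity for $G^TY$ in this basis reads
\[
\|X^TY\|^2+M^2 = \|G^TY\|^2 = \sum_{j=0}^p (z_j^TY)^2 = S(S+Q), \qquad Q=\sum_{j=1}^p \left(\frac{z_j^TY}{\|Y\|}\right)^2 .
\]
Given $Y$, the variable $Q$ is a sum of squares of $p$ independent standard normals. Hence $Q \sim \chi^2_p$ independently of $S$, and $K=S+Q \sim \chi^2_{n+p}$. Substituting $\|X^TY\|^2=SK-M^2$ in \eqref{eq:Dicker} gives \eqref{eq:identity}. \qed

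\subsection*{Proof of Corollary \ref{cor}}

Dividing $Y$, $\beta$ and $\sigma$ by $\tau$ divides $\sD-\sigma^2$ by $\tau^2$, so we may take $\tau=1$; then $\sigma \le 1$. Since $Y \pm e \sim N(0,2(1\pm\sigma)I_n)$,
\[
M=\frac{\|Y+e\|^2-\|Y-e\|^2}{4}=\frac{1+\sigma}{2}\,U-\frac{1-\sigma}{2}\,V,
\]
where $U$ and $V$ are $\chi^2_n$ variables, the second term being absent if $\sigma=1$. By \eqref{eq:chi} and the triangle inequality,
\[
|M-n\sigma|_4 \le 3\sqrt{n}, \qquad |M+n\sigma|_4 \le 5n, \qquad |S|_4 \le 4n, \qquad |n+p+1-K|_4 \le 4\sqrt{n+p}.
\]
Lemma \ref{lem} gives
\[
n(n+1)(\sD-\sigma^2) = (M-n\sigma)(M+n\sigma) - n\sigma^2 + S\,(n+p+1-K).
\]
Applying the Cauchy--Schwarz inequality $|WW'|_2 \le |W|_4|W'|_4$ to the two products, we obtain
\[
n(n+1)\,|\sD-\sigma^2|_2 \le 15n\sqrt{n}+n+16n\sqrt{n+p} \le 32n\sqrt{n+p}.
\]
Divide by $n(n+1)$ and square. \qed

\subsection*{Proof of Theorem \ref{thm}}

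Let $m=\|\mu\|^2/n$ and
\[
A_n=\left\{X : \ \E_X\{(\sD-\sigma^2)^2\} \le \frac{\tau^4}{\sqrt{n}}, \quad \|\beta\|^2 \le 2m \right\}.
\]
By Markov's inequality and Corollary \ref{cor}, the first condition fails with probability at most $1024(1+p/n)/\sqrt{n}$. Since $nm \sim \|\beta\|^2\chi^2_n$, the second fails with probability at most $\pr(\chi^2_n<n/2) \le 8/n$, by Chebyshev's inequality. Thus $\pr(X \in A_n) \to 1$.

For $X \in A_n$ and $\xi>0$, Markov's inequality under $\pr_X$ gives
\[
\pr_X\left(|\sD-\sigma^2| \ge \xi\right) \le \frac{\tau^4}{\xi^2\sqrt{n}} \le \frac{(2m+\sigma^2)^2}{\xi^2\sqrt{n}}.
\]
Finally, $(2m+\sigma^2)^2=4m^2+4\sigma^2m+\sigma^4 \le g(c,n,\mu,\sigma^2)$, because $c \ge 1$. \qed

\end{document}
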